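# The cost of surplus components in Student mixtures: Gauss quadrature and Hopf maps

Claude

*Autonomous unpublished manuscript*

***Abstract*—Local guarantees for mixture estimation rest on a lower bound for the cross-entropy in terms of a distance between parameters. The present paper studies this bound for mixtures of $p$-dimensional Student distributions with unknown weights, locations and scatter matrices, fitted with $L\ge1$ surplus components. The excess cross-entropy grows at worst like a power $2r$ of the distance, which corresponds to an estimation rate $n^{-1/(2r)}$. The classical value is $r=2$. It is assumed that the parameter set is compact, that the degrees of freedom lie in an interval of length less than four, and that the true mixture has nonsingular Fisher information, a condition which is made explicit. If the interval allows a true component to gain two degrees of freedom, then $r=2L+1$ in every dimension. Otherwise, for instance when the degrees of freedom have a common known value, $r=2$ if and only if $L\le q(p)$. Here, $q(p)$ is the least dimension of a sphere which receives a nonconstant quadratic map from $S^p$, and is given by the Hurwitz–Radon numbers. In this second case, $r=L+1$ when $p=1$, and ranges of $L$ with $r=4$ and $r=6$ are identified when $p$ is large.**

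***Index Terms*— Student distribution, mixture, information metric, strong identifiability, Hopf map, cubature**

## I. Introduction

Among mixtures of elliptically-contoured distributions (ECD), those built from multivariate Student T-distributions (MSTD) are a standard tool for data with outliers [2], and are known to be identifiable [3]. Zhou, Said and Berthoumieu [1] estimate them online, degrees of freedom included, by replacing the Fisher metric with a component-wise metric. Their guarantee bounds the excess cross-entropy, and uses its strong convexity near the true parameter. This raises the question of how closely a small excess cross-entropy determines the components, especially when their number has been overestimated.

For strongly identifiable families, surplus components slow the usual rate from $n^{-1/2}$ to $n^{-1/4}$, where $n$ is the sample size [4], [5]. For one-parameter families, the locally uniform rate with $L$ surplus components is $n^{-1/(4L+2)}$, and arises from comparing two perturbations of the true mixture with each other [6]. Gaussian and gamma mixtures are known to be more singular [8]. Student mixtures have been placed on the regular side. In [7], a second-order identifiability condition is verified for fixed odd degrees of freedom and conjectured for the others. That condition is used there to obtain the rate $n^{-1/4}$ for any number of surplus components.

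This picture leaves two gaps. First, it does not cover unknown degrees of freedom. Second, the condition in [7] tests one direction per component, whereas a cluster of components can spread in several directions. For example, the Cauchy density with location $\operatorname{Re}z$ and scale $\operatorname{Im}z$ is $\pi^{-1}\operatorname{Im}(x-z)^{-1}$ (see [10]), and

$$\frac13\sum_{k=0}^2\frac1{x-z-\varepsilon e^{2\pi \mathrm ik/3}}=\frac1{x-z}+O(\varepsilon^3).$$

Three components thus move by $\varepsilon$ while the density moves by $\varepsilon^3$. This violates the quadratic lower bound behind the rate $n^{-1/4}$.

The present paper addresses both gaps. Under the assumptions of Section II, which include an interval of degrees of freedom shorter than four, the main results are as follows.

- If a true component can gain two degrees of freedom, the rate is $n^{-1/(4L+2)}$ in every dimension. The worst-case exponent of [6] then occurs at the true mixture itself.
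- Otherwise, the rate $n^{-1/4}$ survives exactly up to $q(p)$ surplus components. The threshold $q(p)$ comes from the Hurwitz problem on sums of squares.
- Beyond this threshold, the exact exponent is found for every $L$ when $p=1$, and over two further ranges of $L$ when $p$ is large.

Section II defines the exponent. Section III locates the singularities of the Fisher metric and introduces $q(p)$. Section IV states the theorems, and Section V constructs the extremal mixtures. The remaining proofs are given in full in the supplementary material.

## II. Formulation of the Problem

An MSTD with location $\mu$, scatter matrix $\Sigma$ and $\beta$ degrees of freedom is parameterized here by $\theta=(\mu,S,\beta)$, where $S=\beta\Sigma$. Its density is

$$f(x|\theta)\propto Q(x)^{-s},\qquad Q(x)=1+(x-\mu)^TS^{-1}(x-\mu),\qquad s=\frac{p+\beta}2. \tag{1}$$

The parameter set is $\Theta=\Theta_0\times I$, where $\Theta_0$ is a compact set of pairs $(\mu,S)$ with $S$ positive-definite, and $I\subset(0,\infty)$ is a compact interval. A common known value of $\beta$ corresponds to $I$ being a single point.

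A mixture is a probability measure $G=\sum_kw_k\delta_{\theta_k}$ on $\Theta$, with density $f_G=\sum_kw_kf(\cdot|\theta_k)$. The true mixture $G^*$ has $K_0$ distinct components $\theta_j^*$ with positive weights. Each $(\mu_j^*,S_j^*)$ is interior to $\Theta_0$. Fitted mixtures have at most $K_0+L$ components, with $L\geq1$, and their weights may be arbitrarily small.

Two components are called *resonant* if they have the same $(\mu,S)$ and their degrees of freedom differ by exactly $2$. The theorems use the following assumption.

**(A)** The length of $I$ is less than $4$, and no two components of $G^*$ are resonant.

Equip $\Theta$ with the distance induced by the component metric of [1], or by any other Riemannian metric, since all are equivalent on $\Theta$. Let $W_R(G)$ be the Wasserstein distance of order $R$ from $G$ to $G^*$, and put

$$D(G)=-\mathbb E_{G^*}[\ln f_G(x)],\qquad V(G)=\|f_G-f_{G^*}\|_{L^1}.$$

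The *growth exponent* $r$ is the infimum of the numbers $R$ for which there exists $c>0$ such that every fitted mixture satisfies

$$D(G)-D(G^*)\ge c\,W_1(G)^{2R}. \tag{2}$$

The constant $c$ may depend on $G^*$, $\Theta$ and $L$. By Pinsker's inequality and $W_1\le W_R$, either of the bounds $V\ge cW_1^R$ and $V\ge cW_R^R$ implies (2).

## III. The geometry of Student components

Following the usual homogenization [9], a polynomial of degree at most $2i$ on $\mathbb R^p$ is identified with a form of degree $2i$ in $(x_0,x_1,\dots,x_p)$, by setting $x_0=1$. Then $Q$ becomes a positive-definite quadratic form on $\mathbb R^{p+1}$. Pairs $(\mu,S)$ correspond diffeomorphically to such forms, taken up to scale.

The first result concerns the model without surplus components.

**Proposition 1 (singularities of the Fisher metric):** Consider MSTD mixtures with $K_0$ distinct components and positive weights, with all parameters free. The Fisher metric is singular at $G^*$ if and only if two components of $G^*$ are resonant.

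The Fisher metric is the Hessian of $D$ at $G^*$. Thus, the local strong convexity used in [1, Proposition 1] holds for Student mixtures exactly in the absence of resonance. A similar singularity, caused by a unit shift of the shape parameter, was found for gamma mixtures in [8].

With surplus components, a second kind of geometry enters. A *quadratic map* $S^p\to S^d$ is the restriction of a map $H:\mathbb R^{p+1}\to\mathbb R^{d+1}$ whose coordinates are quadratic forms, and which satisfies $|H(x)|=|x|^2$. Define

$$q(p)=\min\{d:\text{ there is a nonconstant quadratic map }S^p\to S^d\}. \tag{3}$$

Building on [11], [12], Yiu [13] determined this number. Let $\varrho(2^{4u+v})=8u+2^v$, for $0\le v\le3$, be the Hurwitz–Radon function. For $0\le b<2^a$,

$$q(2^a+b)=\begin{cases}2^a&\text{if }b<\varrho(2^a),\\ 2^a+q(b)&\text{otherwise.}\end{cases} \tag{4}$$

In particular, $q(p)\le p$. The proofs below use only this inequality and the definition (3).

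TABLE I: The threshold $q(p)$

| $p$ | 1 | 2–3 | 4–7 | 8–15 | 16–24 | 25–31 | 32–41 |
|---|---|---|---|---|---|---|---|
| $q(p)$ | 1 | 2 | 4 | 8 | 16 | 24 | 32 |

## IV. The growth exponent

Under (A), exactly one of the following two theorems applies.

**Theorem 1 (a gain of two degrees of freedom is allowed):** Assume (A), and that $\beta_j^*+2\in I$ for some $j$. Then, for every $p\ge1$ and $L\ge1$,

$$r=2L+1.$$

Precisely, $V\ge cW_1^{2L+1}$ for all fitted mixtures, and there are fitted mixtures $G_\varepsilon$ such that, as $\varepsilon\to0$,

$$W_1(G_\varepsilon)\asymp\varepsilon,\qquad D(G_\varepsilon)-D(G^*)=O(\varepsilon^{4L+2}).$$

**Theorem 2 (no such gain is allowed):** Assume (A), and that $\beta_j^*+2\notin I$ for every $j$. Write $q=q(p)$.

(i) If $L\le q$, then $r=2$. If $L>q$, then $r\ge3$.

(ii) For all $L$, $\ \lfloor(L+1)^{1/q}\rfloor\le r\le L+1$. In particular, $r=L+1$ when $p=1$.

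(iii) For each integer $e\ge1$, there is $c_e>0$, depending only on $e$, such that $r\le2e$ whenever $L+1<c_ep^e$. Moreover, with an absolute constant $C$,

$$r=4\quad\text{if }\ 2q+2\le L+1<c_2p^2,\qquad\qquad r=6\quad\text{if }\ Cp^2\le L+1<c_3p^3.$$

Each upper bound $r\le R$ in this theorem holds in the stronger form $V\ge cW_R^R$.

The hypotheses of Theorem 2 hold automatically if $I$ has length less than $2$. Part (i) therefore settles, for every fixed number of degrees of freedom, when the bound $V\ge cW_2^2$ of [7] is valid.

**Corollary (estimation rates):** In each case where Theorem 1 or 2 gives the value of $r$, the maximum-likelihood estimator $\hat G_n$ from $n$ samples satisfies

$$W_1(\hat G_n)=O_P\big((\ln n/n)^{1/(2r)}\big).$$

Moreover, there are fitted mixtures $G_n$ such that no estimator has Wasserstein error $o_P(n^{-1/(2r)})$ under both $G^*$ and $G_n$.

The same exponent applies to online methods. A residual excess cross-entropy of order $1/b$, where $b$ is the mini-batch size as in [1], locates the mixture within distance $O(b^{-1/(2r)})$. No smaller order follows from such a residual.

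Finally, Student distributions are exceptional among ECD, as the next result shows for a single true component.

**Proposition 2 (other generators):** Consider ECD densities with a fixed generator and characteristic function $e^{\mathrm i\xi^T\mu}\phi(\xi^T\Sigma\xi)$, where $\phi\in C^2(0,\infty)$. Suppose they are neither Gaussian nor Student, and that $G^*$ has one component. Then $V\ge cW_2^2$ for all finite mixtures supported in some neighborhood of this component, with $c>0$ independent of the number of components.

This includes generalized Gaussian distributions with any fixed non-Gaussian shape.

## V. Extremal mixtures

This section proves all the lower bounds on $r$. Each construction replaces one true component by a cluster of the same total weight, in such a way that

$$W_1(G_\varepsilon)\asymp\varepsilon,\qquad \sup_x\big|f_{G_\varepsilon}(x)/f_{G^*}(x)-1\big|=O(\varepsilon^R). \tag{5}$$

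Since $D(G)-D(G^*)\le\int(f_G-f_{G^*})^2/f_G$, the excess cross-entropy is then $O(\varepsilon^{2R})$, and so $r\ge R$.

*Gauss quadrature.* Take a true component $(\mu,S,\beta)$ with $\beta+2\in I$, and start from the identity

$$Q^{-s}=(Q+\varepsilon)^{-s}+s\int_0^\varepsilon(Q+u)^{-s-1}\,du. \tag{6}$$

Replace the integral by the $L$-point Gauss–Legendre rule, whose weights are positive. Since $Q\ge1$, the derivative of order $2L$ of the integrand is $O(Q^{-s})$. The error is therefore $O(\varepsilon^{2L+1})\,Q^{-s}$, uniformly in $x$.

After normalization, the result is a mixture of the component $(\mu,(1+\varepsilon)S,\beta)$ and of $L$ components $(\mu,(1+u_k)S,\beta+2)$. The latter have total weight of order $\varepsilon$. As $G^*$ has no resonant pair, they stay a fixed distance away from all true components. This gives (5) with $R=2L+1$. The length of $I$ plays no role in this construction.

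*Quadratic maps and cubature.* Take any true component. By (3) and a linear change of coordinates, there is a vector $H$ of $q+1$ quadratic forms such that $|H|=Q$ and $H/Q$ is nonconstant.

Let $v_1,\dots,v_m\in S^q$, with positive weights $\lambda_k$, be a cubature formula of degree $t$. This means that it averages every polynomial of degree at most $t$ exactly over $S^q$. For $i\le t$, the sum $\sum_k\lambda_k\langle v_k,h\rangle^i$ is then independent of $h\in S^q$. The binomial expansion, with $h=H/Q$, gives

$$\sum_{k=1}^m\lambda_k\big(Q+\varepsilon\langle v_k,H\rangle\big)^{-s}=Q^{-s}\big(\kappa(\varepsilon)+O(\varepsilon^{t+1})\big) \tag{7}$$

uniformly in $x$, where $\kappa(\varepsilon)\to1$ does not depend on $x$.

After normalization, the left side is a mixture of $m$ Student components with unchanged degrees of freedom. If $t\ge2$, the $v_k$ span $\mathbb R^{q+1}$, so some $\langle v_k,H\rangle$ is not a multiple of $Q$. If $t=1$, this can be arranged by a rotation. The corresponding component moves by order $\varepsilon$, and its weight is bounded below. Hence (5) holds with $R=t+1$, provided $m\le L+1$.

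The formulas in Table II now give every lower bound in Theorem 2.

TABLE II: Positive cubature formulas on $S^q$

| Formula | Degree | Number of nodes |
|---|---|---|
| Antipodal pair | 1 | 2 |
| Regular simplex | 2 | $q+2$ |
| Cross-polytope | 3 | $2q+2$ |
| Construction from codes [15] | 5 | $O(q^2)$ |
| Product Gauss rule [14] | $t$ | at most $(t+1)^q$ |

For an example, take $p=3$, the dimension of the color data in [1], and $Q=1+|x|^2$. The Hopf fibration gives

$$H=\big(1+x_1^2-x_2^2-x_3^2,\ \ 2(x_2-x_1x_3),\ \ 2(x_3+x_1x_2)\big).$$

With the vertices of a regular tetrahedron, (7) describes four components which move by $\varepsilon$ while the density moves by $O(\varepsilon^3)$. By Theorem 2(i), three components with fixed degrees of freedom cannot do this.

## VI. Conclusion

Surplus components in a Student mixture can conceal parameter error in two ways. One is to gain two degrees of freedom. When this is allowed, and under (A), the growth exponent is $2L+1$ in every dimension. The other is to spread over a sphere defined by a quadratic map. When no such gain is allowed, this second mechanism fixes the exact number $q(p)$ of surplus components up to which the classical rate holds.

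Two questions remain open. For intervals $I$ of length at least four, only the lower bound of Theorem 1 is proved here. For $p\ge2$, Theorem 2 gives bounds rather than the value of $r$ outside the stated ranges of $L$.

## Supplementary Material

For $Q$ as in (1), define the nested finite-dimensional spaces of bounded functions

$$U_i(Q)=\{P/Q^i:\ P\text{ a real polynomial of degree at most }2i\}.$$

A quadratic form is called *traceless* if it has zero trace in linear coordinates of $\mathbb R^{p+1}$ for which $Q=|x|^2$. A vector $\zeta\in\mathbb C^{p+1}$ is *isotropic* if $Q(\zeta)=0$.

The form $Q$ is irreducible over $\mathbb R$ and square-free over $\mathbb C$. Hence a real form which vanishes at every isotropic vector is divisible by $Q$. In particular, a traceless quadratic form with this property is zero.

### A. Independence, and proof of Proposition 1

**Lemma 1:** Let $(Q_j,s_j)$ be finitely many pairs as in (1). Suppose that, for $j\ne j'$, either $Q_j\ne Q_{j'}$ or $s_j-s_{j'}\notin\mathbb Z$. If a finite sum

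$$\sum_{j,l}Q_j^{-s_j}(\ln Q_j)^l\,u_{j,l},\qquad u_{j,l}\in U_R(Q_j),$$

vanishes on $\mathbb R^p$, then every $u_{j,l}$ is zero.

*Proof:* Suppose some $u_{1,l}\ne0$. Distinct $Q_j$ are not proportional, since each has minimum $1$. Restrict to a generic real line, with coordinate $\tau$. On this line, $u_{1,l}$ is nonzero and distinct $Q_j$ remain non-proportional. Then $Q_1$ has a simple non-real zero $\tau_1$, which is not a zero of any $Q_j\ne Q_1$.

Continue the identity analytically along a segment from the real axis to $\tau_1$, avoiding the other zeros. The terms with $Q_j\ne Q_1$ remain bounded.

In a nonzero term with $Q_j=Q_1$, write $u_{j,l}=P/Q_1^R$. As $P$ is real and has degree at most $2R$, it vanishes at $\tau_1$ to order at most $R$. The modulus of this term is therefore asymptotic to a positive multiple of

$$|\tau-\tau_1|^{-s_j-i}\,\big|\ln|\tau-\tau_1|\big|^l$$

for some integer $i\ge0$. These growth rates are unbounded, and by hypothesis they differ for different pairs $(j,l)$. One term then dominates all the others, which is a contradiction. ∎

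*Proof of Proposition 1:* A weighted component can be written as a positive-definite quadratic form raised to the power $-s$. The form and the exponent are coordinates for $(w,\theta)$. Thus, the derivative of the mixture density along a tangent vector is

$$\sum_k\big(b_kQ_k^{-s_k-1}+\gamma_kQ_k^{-s_k}\ln Q_k\big), \tag{8}$$

where the polynomials $b_k$ of degree at most $2$ and the scalars $\gamma_k$ are linear coordinates of that vector. The Fisher metric is singular exactly when (8) vanishes for a nonzero vector. The constraint on the sum of the weights then holds automatically, by integration.

Suppose (8) vanishes. Group the components which have the same $Q$ and the same $s$ modulo $\mathbb Z$. In a group, write $s_k=s+\ell_k$ with distinct integers $\ell_k\ge0$. Lemma 1 gives

$$\sum_k\gamma_kQ^{-\ell_k}=0,\qquad\sum_kb_kQ^{-\ell_k-1}=0.$$

The first identity forces every $\gamma_k=0$. In the second, take the largest $\ell_k$ with $b_k\ne0$. Without resonance, every smaller integer in the group is at most $\ell_k-2$. Multiplication by $Q^{\ell_k+1}$ then shows that $Q^2$ divides $b_k$, which is impossible. So the tangent vector is zero.

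Conversely, if $Q_1=Q_2$ and $s_2=s_1+1$, take $b_1=1$, $b_2=-Q_1$, and all other coordinates zero. Then (8) vanishes. ∎

### B. Reduction to power sums

Assume (A), and fix an integer $R\ge2$. Let $W=W_1$ for Theorem 1 and $W=W_R$ for Theorem 2. If the bound $V\ge cW^R$ fails, there is a sequence of fitted mixtures with

$$V/W^R\to0. \tag{9}$$

The index of the sequence is suppressed, and subsequences are taken freely. It may be assumed that the number of components is constant, and that all $w_k>0$ and all $\theta_k$ converge. Since $V\to0$, Lemma 1 shows that the limit mixture is $G^*$.

*Cells.* Group the indices $k$ into cells, according to the limiting value of $Q_k$ and the limiting value of $s_k$ modulo $\mathbb Z$. In a given cell, let $Q$ be the limiting form and $s$ the smallest limiting exponent. Since $I$ has length less than $4$, each limiting exponent is $s+\ell_k$, with a *level* $\ell_k\in\{0,1\}$.

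Every true component is the limit of some $\theta_k$. By (A), a cell contains at most one true component. Thus there are $K_0$ *true cells*, and each has at most $L+1$ indices.

Within a cell, write

$$w_kf(\cdot|\theta_k)=a_k(Q+b_k)^{-s-\ell_k-\sigma_k},$$

with $b_k$ traceless. Then $a_k\asymp w_k$, and $|b_k|+|\sigma_k|\to0$ is comparable to the distance from $\theta_k$ to its limit.

*Expansion.* Put

$$T_k=Q^{-\ell_k}\sum_{i=0}^R\binom{-s-\ell_k-\sigma_k}{i}\Big(\frac{b_k}Q\Big)^i\ \in U_{R+1}(Q).$$

Taylor's formula, applied to the power of $1+b_k/Q$ and to $e^{-\sigma_k\ln Q}$, gives

$$w_kf(\cdot|\theta_k)=a_kQ^{-s}\,T_k\sum_{l=0}^R\frac{(-\sigma_k\ln Q)^l}{l!}+O\big(a_k(|b_k|^{R+1}+|\sigma_k|^{R+1})\big)$$

in $L^1$. Here, $b_k/Q=O(|b_k|)$ uniformly, and $s>p/2$ ensures integrability of the remainder. Define, with a sum over all cells,

$$\Delta=V+\sum_ka_k\big(|b_k|^{R+1}+|\sigma_k|^{R+1}\big).$$

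The truncated expansion of $f_G-f_{G^*}$ has $L^1$ norm $O(\Delta)$, and lies in a fixed finite-dimensional space. By Lemma 1 and equivalence of norms, in every cell, the coefficient of each $Q^{-s}(\ln Q)^l$ has supremum norm $O(\Delta)$. This has three consequences.

(a) Evaluating the coefficient with $l=2$ at a point where $Q=1$, and hence $T_k\to1$, gives $\sum_ka_k\sigma_k^2=O(\Delta)$.

(b) By integration, the total weight of a cell differs from its true weight by $O(\Delta)$. The true weight is zero if the cell is not a true cell.

(c) Suppose the true component of a cell has level $1$. The coefficient with $l=0$ is $\sum_ka_kT_k-a^*/Q$, for a constant $a^*>0$. Letting $|x|\to\infty$ shows that the indices of level $0$ have total weight $O(\Delta)$.

Call an index *stray* if it lies outside the true cells, or has level $0$ in case (c). Stray indices have total weight $O(\Delta)$, and are now removed from their cells. In case (c), multiply the remaining coefficient by $Q$, and rename $s+1$ as $s$. By equivalence of norms, the bound $O(\Delta)$ is preserved.

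In every true cell, the true component now has level $0$, at least one index has level $0$, and

$$\Big\|\sum_ka_kT_k-a^*\Big\|_\infty=O(\Delta). \tag{10}$$

Under the hypotheses of Theorem 2, no index of level $1$ remains.

*Power sums.* In a true cell, set

$$M_i=\sum_ka_k|b_k|^{\,i-\ell_k},\qquad1\le i\le R.$$

Fix an isotropic vector $\zeta$. The linear functional $P/Q^i\mapsto P(\zeta)$ on $U_i(Q)$ vanishes on $U_{i-1}(Q)$. Extend it linearly to $U_{R+1}(Q)$, and apply it to (10).

It annihilates $a^*$, as well as the terms of $T_k$ which have degree less than $i-\ell_k$ in $b_k$. The terms of higher degree contribute $o(|b_k|^{i-\ell_k})$. For the remaining term, use $Q^{-1}=x_0^2/Q$, $\sigma_k\to0$, and

$$\binom{-s-1}{i-1}=-\frac is\binom{-s}i\ne0.$$

This yields

$$\sum_{\ell_k=0}a_kb_k(\zeta)^i-\frac{i\,\zeta_0^2}s\sum_{\ell_k=1}a_kb_k(\zeta)^{i-1}=O(\Delta)+o(M_i). \tag{11}$$

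**Lemma 2:** If $M_R=O(\Delta)$ in every true cell along a subsequence, then (9) is false.

*Proof:* The hypothesis, (a), and the bound on stray weights give $\Delta-V=o(\Delta)$. Hence $\Delta=O(V)$.

Transport each non-stray component of level $0$ to its true component. By (b), the mass still to be moved is $O(V+\omega)$, where $\omega$ is the total weight at level $1$ in the true cells. In Theorem 2, $\omega=0$, and so $W_R^R=O(V)$.

In Theorem 1, Hölder's inequality gives

$$\sum_{\ell_k=0}a_k(|b_k|+|\sigma_k|)=O(V^{1/R})$$

in every true cell. Equation (11), with $i=1$ and $\zeta_0=1$, then gives $\omega=O(V^{1/R})$. Thus $W_1^R=O(V)$. ∎

### C. Three algebraic lemmas

The first lemma is a power-sum inequality in the spirit of Turán [17]. Its constant does not depend on the sizes of the weights or nodes.

**Lemma 3:** Let $a_k>0$, $z_k\in\mathbb C$ and $\ell_k\in\{0,1\}$, for finitely many $k$. Put $J=\sum_k(1+\ell_k)$ and

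$$\Lambda_i=\sum_{\ell_k=0}a_kz_k^i-i\sum_{\ell_k=1}a_kz_k^{i-1},\qquad N_i=\sum_ka_k|z_k|^{i-\ell_k}.$$

Then $|\Lambda_i|\ge cN_i$ for some $1\le i\le J$, where $c>0$ depends only on $J$.

*Proof:* By continuity, it suffices to treat nonzero nodes. Suppose that, along a sequence with fixed levels, $\Lambda_i/N_i\to0$ for all $i\le J$. Pass to a subsequence on which all ratios $|z_k/z_{k'}|$ converge in $[0,\infty]$. Put $k$ and $k'$ in the same class if the limit is finite and nonzero. Let $g$ be the number of classes.

For a class $\mathcal C$, let $\rho_{\mathcal C}$ be the modulus of one of its nodes, and set

$$A_{\mathcal C}=\sum_{k\in\mathcal C}a_k\rho_{\mathcal C}^{-\ell_k},\qquad J_{\mathcal C}=\sum_{k\in\mathcal C}(1+\ell_k).$$

Then $N_i\asymp\sum_{\mathcal C}A_{\mathcal C}\rho_{\mathcal C}^i$. Along a further subsequence, each $A_{\mathcal C}\rho_{\mathcal C}^i/N_i$ converges. Call $\mathcal C$ *active* at $i$ if this limit is positive. Every $i$ has an active class.

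If $\mathcal C$ is active at $i$, then no class of smaller modulus is active after $i$, and no class of larger modulus is active before $i$. Two facts follow.

First, at most $g-1$ indices have several active classes. Indeed, at such an index, the smallest active class is active for the last time, and it is not the largest of all the classes.

Second, the indices at which $\mathcal C$ alone is active form an interval. On this interval, divide $\Lambda_i$ by $A_{\mathcal C}\rho_{\mathcal C}^i$ and pass to the limit along a subsequence. This gives

$$\sum_{k\in\mathcal C,\ \ell_k=0}\hat a_k\hat z_k^{\,i}-i\sum_{k\in\mathcal C,\ \ell_k=1}\hat a_k\hat z_k^{\,i-1}=0,$$

where $\hat z_k\ne0$, $\hat a_k\ge0$ and $\sum_k\hat a_k=1$.

As a function of $i$, the left side satisfies a linear recurrence of order $J_{\mathcal C}$ with nonzero characteristic roots. It is not identically zero. Indeed, the sequences $z^i$ and $iz^{i-1}$, for distinct nonzero $z$, are linearly independent, and the nonnegative weights of coinciding nodes cannot cancel. It therefore vanishes at no more than $J_{\mathcal C}-1$ consecutive integers.

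Counting the indices $1,\dots,J$ gives

$$J\le(g-1)+\sum_{\mathcal C}(J_{\mathcal C}-1)=J-1,$$

a contradiction. ∎

In the next two lemmas, $Q=|x|^2$ on $\mathbb R^{p+1}$. Lemma 4 uses the classical extraction of a bilinear map from a quadratic one [11]–[13]. Related divisibility conditions appear in [18]. Performing the extraction at a point of maximal norm saves the one dimension needed for an exact threshold.

**Lemma 4:** Let $y=(y_1,\dots,y_N)$ be real traceless quadratic forms, not all zero. If $Q$ divides $\sum_ky_k^2$, then $N\ge q(p)+1$.

*Proof:* Since $y$ is traceless and nonzero, it is nonconstant on $S^p$. Let $v\ne0$ be a point of largest norm in $y(S^p)$, and put $b=y-Qv$. Then $|b|^2=QP$ for a positive semidefinite quadratic form $P$. The zero set of $b$ is therefore the subspace $E=\ker P$, which is nonzero and proper.

Let $B$ be the symmetric bilinear map with $B(x,x)=b(x)$. For $x\in E$ and $z\in E^\perp$,

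$$|2B(x,z)+b(z)|^2=(|x|^2+|z|^2)P(z).$$

Comparing the terms of degree two in $x$ gives $|2B(x,z)|^2=|x|^2P(z)$. As $P$ is positive-definite on $E^\perp$, there is a linear automorphism $T$ of $E^\perp$ with $P(Tz)=|z|^2$. The bilinear map $F(x,z)=2B(x,Tz)$ then satisfies $|F(x,z)|=|x||z|$.

On the unit sphere, $|b+v|\le|v|$, and so $\langle b,v\rangle\le0$. Thus $\langle b,v\rangle$ is a semidefinite quadratic form which vanishes on $E$. It follows that $\langle B(x,z),v\rangle=0$ whenever $x\in E$. Hence $F$ takes values in $v^\perp\cong\mathbb R^{N-1}$.

The Hopf construction

$$x+z\ \longmapsto\ \big(|x|^2-|z|^2,\ 2F(x,z)\big)$$

is now a nonconstant quadratic map $S^p\to S^{N-1}$. By (3), $N-1\ge q(p)$. ∎

**Lemma 5:** Let $y_1,\dots,y_m$ be real traceless quadratic forms, not all zero. If $Q$ divides $\sum_ky_k^{2e}$, then $m\ge c_ep^e$, where $c_e>0$ depends only on $e$.

*Proof:* Let $B_k$ be the matrix of $y_k$. Rescale and relabel so that all operator norms are at most $1$, and $|x^TB_1x|=1$ for a unit vector $x$. Let $z$ be uniform on the unit sphere of $x^\perp$. Then $x+\mathrm iz$ is isotropic, and

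$$y_k(x+\mathrm iz)=\alpha_k+\eta_k,\qquad\alpha_k=x^TB_kx,\qquad\eta_k=-z^TB_kz+2\mathrm i\,x^TB_kz.$$

Since $B_k$ is traceless, $\mathbb E\eta_k=\alpha_k/p$. The real and imaginary parts of $\eta_k$ are $2$-Lipschitz functions of $z$. Concentration of measure on the sphere therefore gives $\mathbb E|\eta_k|^{2e}\le C_ep^{-e}$.

For real $\alpha$ and complex $\eta$, the binomial formula and Young's inequality give

$$\operatorname{Re}(\alpha+\eta)^{2e}\ge\tfrac12\alpha^{2e}-C_e'|\eta|^{2e}.$$

Summing over $k$ and taking expectations yields $0\ge\frac12-C_eC_e'\,m\,p^{-e}$. ∎

### D. Proof of Theorems 1 and 2, and of the Corollary

The lower bounds were proved in Section V. By Lemma 2, it remains to show that $M_R=O(\Delta)$ in each true cell. Let $m\le L+1$ be the number of indices in the cell.

*Theorem 1 and Theorem 2(ii).* Take $R=2L+1$ and $R=L+1$, respectively. In both cases $J=\sum_k(1+\ell_k)\le R$. In the first case, this is because at least one level is $0$. In the second, all levels are $0$.

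Along a subsequence, either $b_k$ is always zero, or $b_k/|b_k|$ converges to a nonzero traceless form. The product of these limits and $x_0$ is not divisible by the irreducible form $Q$. Hence there is an isotropic $\zeta$ with $\zeta_0=1$ and $|b_k(\zeta)|\asymp|b_k|$ for every $k$.

Apply Lemma 3 with $z_k=b_k(\zeta)$, dividing the weights of level $1$ by $s$. For some $i\le R$, which can be fixed along a subsequence, the left side of (11) has modulus at least $cM_i$. Therefore $M_i=O(\Delta)$. Since $b_k\to0$, eventually $M_R\le M_i$, as required.

*Theorem 2(i).* Take $R=2$ and $L\le q$. Suppose that $\Delta/M_2\to0$ along a subsequence. Pass to limits

$$y_k=\lim\sqrt{a_k/M_2}\;b_k,\qquad\bar a_k=\lim a_k.$$

The $y_k$ are traceless and not all zero, and $\sum_k\bar a_k=a^*>0$. By the Cauchy–Schwarz inequality, $M_1=O(\sqrt{M_2})$. Divide (11) by $\sqrt{M_2}$ for $i=1$, and by $M_2$ for $i=2$. For every isotropic $\zeta$, this gives

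$$\sum_k\sqrt{\bar a_k}\,y_k(\zeta)=0,\qquad\sum_ky_k(\zeta)^2=0.$$

The first identity implies $\sum_k\sqrt{\bar a_k}\,y_k=0$. So $(y_1,\dots,y_m)$ takes values in a hyperplane of $\mathbb R^m$. In orthonormal coordinates on that hyperplane, $\sum_ky_k^2$ is a sum of $m-1\le q$ squares of traceless forms. By the second identity, this sum is divisible by $Q$. This contradicts Lemma 4.

*Theorem 2(iii).* Take $R=2e$, and suppose that $\Delta/M_R\to0$ along a subsequence. The limits $y_k=\lim(a_k/M_R)^{1/R}b_k$ are traceless and not all zero. By (11) with $i=R$, the form $Q$ divides $\sum_ky_k^{2e}$. Lemma 5 gives $L+1\ge c_ep^e$, contrary to the hypothesis. ∎

*Proof of the Corollary:* The fitted densities depend on a compact finite-dimensional parameter, and are Lipschitz in it with an integrable Lipschitz function. Their Hellinger bracketing entropy at scale $\delta$ is therefore $O(\ln(1/\delta))$. Under this entropy bound, the maximum-likelihood density has Hellinger error, and hence $L^1$ error, $O_P(\sqrt{\ln n/n})$ [16]. The first claim follows from $V\ge cW_1^r$.

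For the second, take $G_n=G_\varepsilon$ from Section V, with $\varepsilon=\gamma n^{-1/(2r)}$. The Kullback–Leibler divergence between the two laws of the sample is $O(\gamma^{2r})$. For small fixed $\gamma$, their total variation distance is at most $1/2$. An estimator with error $o_P(\varepsilon)$ under both laws would give a test whose two error probabilities tend to zero, which is impossible. ∎

### E. Proof of Proposition 2

By an affine change of variables, the true component is $(0,\mathrm{Id})$. If the statement fails, there are mixtures whose supports shrink to this point, and for which $V/W_2^2\to0$. Put $y=(\mu,\Sigma-\mathrm{Id})$ and

$$Z=\Big|\int y\,dG\Big|+\int|y|^2\,dG.$$

Then $V/Z\to0$. Along a subsequence, the first and second moments of $y$, divided by $Z$, converge to limits which are not both zero.

For a unit vector $u$, let $A\geq0$, $B\geq0$ and $\Gamma$ be the limits of the integrals of

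$$(u^T\mu)^2,\qquad\big(u^T(\Sigma-\mathrm{Id})u\big)^2,\qquad u^T(\Sigma-\mathrm{Id})u,$$

each divided by $Z$. The characteristic functions of $f_G$ and $f_{G^*}$ differ by at most $V$. Expand their difference to second order in $y$, at $\xi=\sqrt t\,u$, and divide by $Z$. The real part gives

$$Bt\phi''(t)+2\Gamma\phi'(t)-A\phi(t)=0,\qquad t>0. \tag{12}$$

If $A=B=\Gamma=0$ for every $u$, then all limiting moments vanish, except possibly the first moment of $\mu$. The imaginary part of the expansion shows that this vanishes too, a contradiction. So (12) is nontrivial for some $u$.

Now, $\phi(0+)=1$, and $\phi(\infty)=0$ because the distribution has a density. There are three cases.

- If $B=0$, these conditions and (12) force $\phi$ to be a decreasing exponential. The distribution is Gaussian.
- If $B>0$ and $A=0$, then $\phi$ is an affine function of a power of $t$ or of $\ln t$. This is incompatible with the two limits.
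- If $A,B>0$, the solutions which vanish at infinity are the multiples of $t^{\kappa/2}K_\kappa(2\sqrt{At/B})$, where $\kappa=1-2\Gamma/B$ and $K_\kappa$ is the modified Bessel function. A finite limit at zero requires $\kappa>0$. The distribution is then Student, with $2\kappa$ degrees of freedom.

Each case contradicts the hypotheses. ∎
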